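# Exponentially accurate one-bit quantization of harmonic frame expansions with canonical reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

One-bit quantization is studied for the harmonic frame of $N>d$ vectors in $\mathbb R^d$, with reconstruction by the canonical dual frame. Let $d$ be even and $0<\alpha<1$. It is shown that every vector whose frame coefficients are at most $\alpha$ in absolute value has an expansion with coefficients $\pm1$ and error at most $6\sqrt d\,\exp(-c(1-\alpha)^6N/d)$, where $c>0$ is absolute. No parity or other arithmetic condition is placed on $N$. For fixed $\alpha$ the estimate is optimal up to the values of the constants. For odd $d\ge3$ the same estimate holds apart from an explicit and unavoidable error in one coordinate. The proof establishes the existence of the bits and does not give an efficient encoder.

*Key words:* Quantization, Harmonic frames, Canonical dual, Lattice coverings, Log canonical thresholds.

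## 1 Introduction

A unit-norm tight frame $\{e_n\}$ of $N$ vectors in $\mathbb R^d$ represents each signal as $x=\frac dN\sum x_ne_n$, where $x_n=\langle x,e_n\rangle$. A one-bit quantizer with canonical reconstruction replaces this expansion by
$$\widetilde x=\frac dN\sum_n q_ne_n,\qquad q_n\in\{-1,1\}.\tag{1}$$
There are at most $2^N$ such vectors, so the worst-case error cannot decay faster than exponentially in the redundancy $N/d$. For bandlimited functions on the line, Güntürk [3] attained exponential decay with Sigma-Delta ($\Sigma\Delta$) schemes. For finite frames these schemes leave boundary terms.

Benedetto, Powell and Yılmaz obtained error $O(1/N)$ for harmonic frames with a first order scheme [2]. Their main result on the second order scheme [1, Corollary 6.4] concerns even $d$ and sufficiently small inputs. It gives error $O(1/N^2)$ when $N$ is even, and error of exact order $1/N$ when $N$ is odd. Graf, Krahmer and Krause-Solberg [4] removed the leading boundary term by adding a constant to the input, and reached $O(1/N^2)$ for the shifted signal. Raising the order of the scheme does not by itself remove the boundary terms [5].

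Faster rates have been obtained by changing the frame or the decoder. Smoothly terminated frames [6] and Sobolev duals [7] give every polynomial order. Krahmer, Saab and Ward [8] obtained root-exponential accuracy with special frames or alternative duals. Chou and Güntürk [9] obtained exponential accuracy for classical frames, including harmonic frames, with beta duals. One can also pass the terminal states of the quantizer to the decoder [10]. None of these results gives exponential accuracy for harmonic frames with the reconstruction (1).

This paper keeps the frame, the alphabet and the decoder of [1], and changes only the choice of the bits. In even dimensions the optimal exponential order is then attained for every frame size.

## 2 Overview and main results

For the harmonic frame $H_N^d$ and $0<\alpha<1$, put
$$\mathcal E(N,d,\alpha)=\max_{x:\ \max_n|x_n|\le\alpha}\ \ \min_{q\in\{-1,1\}^N}\|x-\widetilde x\|.$$
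The inputs include all $x$ with $\|x\|\le\alpha$. Our main result is that, for all even $d$ and all $N>d$,
$$\frac\alpha9\sqrt d\;2^{-N/d}\ \le\ \mathcal E(N,d,\alpha)\ \le\ 6\sqrt d\,\exp\Big(-c(1-\alpha)^6\frac Nd\Big).\tag{2}$$
The absolute constant $c>0$ is not optimized. The bits depend on the whole input, and are not produced by a $\Sigma\Delta$ recursion.

The upper bound comes from a lattice covering theorem. We show that a cube of side slightly larger than $2$ still covers the hyperplane $\sum y_n=0$ under integer translations after its low frequencies are restricted to be exponentially small. The side length matters: a large unspecified constant would only yield a larger alphabet.

Section 3 fixes notation and proves the arithmetic estimates that let us treat every $N$. Section 4 associates to a family of finite sets of lattice points a canonical subspace, and shows that this subspace is covered. Section 5.1 shows that, for a suitable family of subsets of $\{0,1\}^N$, the subspace has small codimension. Sections 5.2 and 5.3 cover the remaining directions at a small cost. Section 6 proves (2) and treats odd dimensions. Section 7 treats multibit alphabets.

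The method of Section 4 is borrowed from algebraic geometry. The functional used there is a finite-dimensional local analogue of the H-invariant studied by Han and Li [11]. Its convexity follows the ideas of [12,13], and the passage from uniqueness to symmetry is as in [14]. To my recollection, minimizing a functional of this kind is also the idea of the recent proof of Fujita's freeness conjecture [15]. A minimizing center is used for lattice covering in [16], and Proposition 5.2 is a coarse estimate of the subspace flatness type studied there; see [17,18] for related covering results. No novelty is claimed for this general principle, and no theorem of [11–18] is used. The steps specific to the present problem are Lemma 3.2 and Proposition 5.1.

## 3 Harmonic frames and cyclotomic lattices

### 3.1 Harmonic frames

Throughout, $N>d\ge2$, $K=\lfloor d/2\rfloor$ and $\zeta=e^{2\pi i/N}$. Thus $2K<N$. For $n\in\mathbb Z_N$, the vector $e_n$ of $H_N^d$ has the coordinates
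$$\sqrt{2/d}\,\cos(2\pi jn/N),\quad \sqrt{2/d}\,\sin(2\pi jn/N),\qquad 1\le j\le K,$$
preceded by $1/\sqrt d$ if $d$ is odd. For $y\in\mathbb R^N$ let
$$\widehat y(j)=N^{-1/2}\sum_ny_n\zeta^{-jn},\qquad Ly=(\widehat y(1),\dots,\widehat y(K))\in\mathbb C^K.$$
Then $\|Ly\|_2\le\|y\|_2$, and $L\mathbf 1=0$ for $\mathbf 1=(1,\dots,1)$. Directly from the definitions,
$$\Big\|\frac dN\sum_ny_ne_n\Big\|^2=\frac{2d}N\|Ly\|_2^2+\begin{cases}0,&d\text{ even},\\ \frac d{N^2}\big(\sum_ny_n\big)^2,&d\text{ odd}.\end{cases}\tag{3}$$

### 3.2 Invariant subspaces

Let $H=\{y\in\mathbb R^N:\sum y_n=0\}$ and $\Lambda_H=H\cap\mathbb Z^N$. Call a subspace $U\subseteq H$ *admissible* if it is spanned by rational vectors and is invariant under the cyclic shift. Such a subspace has the form $\{y:\operatorname{supp}\widehat y\subseteq S\}$, where $S\subseteq\mathbb Z_N\setminus\{0\}$ is invariant under multiplication by units. In particular, there are finitely many admissible subspaces.

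Write $\pi_U$ for the orthogonal projection onto $U$, and put
$$k=\dim U=|S|,\qquad R(S)=\prod_{a\in S,\ b\in\mathbb Z_N\setminus S}|\zeta^a-\zeta^b|.$$

**Lemma 3.1** *If $k\ge1$, then $R(S)\ge(N/k)^k$ and $\det(\pi_U\Lambda_H)\le2^kR(S)^{-1/2}$.*

PROOF. Let $\Phi(X)=\prod_{a\in S}(X-\zeta^a)\in\mathbb Z[X]$. Identifying $y$ with $\sum y_nX^n$ identifies $\pi_U\mathbb Z^N$ with $\mathbb Z[X]/(\Phi)$. The images of $1,X,\dots,X^{k-1}$ form a basis. By Vandermonde's formula and $\prod_{b\ne a}|\zeta^a-\zeta^b|=N$, their Gram determinant is
$$N^{-k}\prod_{a,b\in S,\ a\ne b}|\zeta^a-\zeta^b|=R(S)^{-1}.$$
Each basis vector has squared length $k/N$, so Hadamard's inequality gives the first claim. The sublattice $\pi_U\Lambda_H$ corresponds to the ideal $(X-1)$, whose index is $|\Phi(1)|\le2^k$. □

For composite $N$, a subspace of dimension much smaller than $N$ may contain a large share of the frequencies $1,\dots,K$. The next lemma shows that its lattice is then correspondingly dense.

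**Lemma 3.2** *There is an absolute constant $C_1$ such that, if $1\le k\le N/2$, then*
$$\frac NK\,|S\cap[1,K]|\le C_1\log R(S).$$

PROOF. For $g\mid N$ put $f(g)=1$ if the residues $a$ with $\gcd(a,N)=g$ belong to $S$, and $f(g)=0$ otherwise. Let $\mu(g)=\varphi(N/g)/N$, where $\varphi$ is Euler's function. This is the law of $\gcd(a,N)$ for uniform $a\in\mathbb Z_N$. Under $\mu$, the exponents of different primes are independent.

For $m<m'$, the resultant of the $m$th and $m'$th cyclotomic polynomials has modulus $p^{\varphi(m)}$ if $m'/m$ is a power of a prime $p$, and modulus $1$ otherwise [19]. Hence
$$\log R(S)=N\sum_{p\mid N}b_p\log p.$$
Here $b_p$ is the sum of $\mu(g')$ over the pairs of divisors $(g,g')$ with $g'/g\in\{p,p^2,\dots\}$ and $f(g)\ne f(g')$.

Let $p_1<\dots<p_s$ be the primes dividing $N$. Let $n$ be uniform on $\{1,\dots,K\}$ and independent of $a$. Define a random divisor $G_i$ by taking the exponents of $p_1,\dots,p_i$ from $\gcd(n,N)$ and the other exponents from $\gcd(a,N)$. Then
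$$\mathbb Ef(G_0)=k/N,\qquad \mathbb Ef(G_s)=|S\cap[1,K]|/K.$$

By Mertens' theorem, $M_i=\prod_{j\le i}(1-1/p_j)^{-1}\le C\log p_i$ with $C$ absolute. Let $h\mid N$ be composed of $p_1,\dots,p_i$. The corresponding part of $\gcd(n,N)$ equals $h$ with probability at most $\mathbb P(h\mid n)\le1/h$. For $\gcd(a,N)$ this probability is at least $1/(hM_i)$. Thus the law of $G_i$ is at most $M_i\mu$.

The divisor $G_{i-1}$ arises from $G_i$ by resampling the exponent of $p_i$ independently. This operation preserves $\mu$. When it is started from $\mu$, each of the outcomes $(g,g')$ and $(g',g)$ therefore has probability at most $\mu(g')$. It follows that
$$|\mathbb Ef(G_i)-\mathbb Ef(G_{i-1})|\le2M_ib_{p_i}.$$
Summing over $i$ gives $\frac NK|S\cap[1,K]|\le k+2C\log R(S)$. Finally, $k\log2\le\log R(S)$ by Lemma 3.1. □

Put $\varepsilon_1=1/(8C_1)$ and
$$P_r=\{y\in H:\|y\|_\infty\le1,\ \|Ly\|_\infty\le r\}.$$
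This is a symmetric, shift-invariant convex body in $H$. We use Vaaler's theorem [20]: every section of $[-1,1]^m$ by a $k$-dimensional linear subspace has volume at least $2^k$.

**Lemma 3.3** *If $e^{-\varepsilon_1N/K}\le r\le1$ and $U$ is admissible with $1\le k\le N/2$, then*
$$\frac{\operatorname{vol}(\pi_UP_r)}{\det(\pi_U\Lambda_H)}\ge2^{-k/2}(N/k)^{k/4}.$$

PROOF. Let $l=|S\cap[1,K]|$, so that $2l\le k$. The $2l$ functionals $\sqrt2\operatorname{Re}\widehat y(j)$ and $\sqrt2\operatorname{Im}\widehat y(j)$, $j\in S\cap[1,K]$, are orthonormal on $U$. Append their values, divided by $r$, to $y$. This embeds $U$ in $\mathbb R^{N+2l}$ and multiplies volumes by $(1+r^{-2})^l\le2^{k/2}r^{-2l}$.

The preimage of $[-1,1]^{N+2l}$ lies in $P_r\cap U$. Hence $\operatorname{vol}(\pi_UP_r)\ge2^{k/2}r^{2l}$. Lemma 3.2 gives $r^{2l}\ge R(S)^{-1/4}$, and Lemma 3.1 completes the proof. □

## 4 Coverings from an extremal valuation

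### 4.1 Valuations and filtrations

Let $\Lambda$ be a lattice and let $T=\operatorname{Hom}(\Lambda,\mathbb C^*)$ be the associated torus, with identity $o$. For $X\subseteq\Lambda$, let $\mathbb C[X]$ be the linear span of the Laurent monomials $z^a$, $a\in X$.

For $x\in T$, let $\mathcal V_x$ be the set of quasi-monomial valuations whose center, a closed subvariety of $T$, contains $x$. Such a valuation is a weighted order of vanishing, with weights $b_i\ge0$, in local coordinates at a point over $x$ of a smooth birational model of $T$. Its *log discrepancy* is $A(v)=\sum b_i+v(\text{Jacobian})$; see [21]. The trivial valuation is allowed. If $v\in\mathcal V_x$ and $f\in\mathbb C[\Lambda]$, then $v(f)\ge0$, with equality when $f(x)\ne0$. The ordinary order of vanishing at $o$ is denoted by $\operatorname{ord}$, and $A(\operatorname{ord})=\dim T$.

For a finite list $\mathbf f=(f_j)$ of nonzero Laurent polynomials and a vector $\lambda\ge0$, define
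$$c_x(\mathbf f,\lambda)=\inf\{A(v):v\in\mathcal V_x,\ v(f_j)\ge\lambda_j\text{ for all }j\},$$
$$Q(\mathbf f)=\Big\{w\ge0:\sum_jw_jv(f_j)\le A(v)\text{ for all }v\in\mathcal V_o\Big\}.$$
We use the following standard facts; see [21] and [22, Chapter 9].

**(a)** The infimum $c_x(\mathbf f,\lambda)$ is attained if it is finite. If $\lambda\ne0$, $\phi=\max_{\lambda_j>0}\lambda_j^{-1}\log|f_j|$ and $c>0$, then $e^{-2c\phi}$ is integrable near $x$ if and only if $c<c_x(\mathbf f,\lambda)$.

**(b)** If $\prod|f_j|^{-2w_j}$ is integrable near $o$, then $w\in Q(\mathbf f)$. If $w\in Q(\mathbf f)$, there is a neighborhood of $o$ on which $\prod|f_j|^{-2\beta w_j}$ is locally integrable for every $0<\beta<1$.

**(c)** $v(f)\le A(v)\operatorname{ord}(f)$ for $v\in\mathcal V_o$.

Facts (a) and (b) are read off from a log resolution of $\prod f_j$. There the $f_j$ and the Jacobian are locally monomials times units. Retraction to a monomial valuation on the resolution preserves each $v(f_j)$ and does not increase $A(v)$. Fact (c) says that the log canonical threshold is at least the reciprocal of the multiplicity.

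We also use the summation formula for multiplier ideals of Takagi and of Jow and Miller [23, Corollary 2]. For nonzero ideals $\mathfrak a_j$ on a smooth complex variety and $s>0$,
$$\mathcal J\Big(\big(\textstyle\sum_j\mathfrak a_j\big)^s\Big)=\displaystyle\sum_{s_j\ge0,\ \sum s_j=s}\mathcal J\Big(\prod_j\mathfrak a_j^{s_j}\Big).\tag{4}$$

**Lemma 4.1** *One has $c_o(\mathbf f,\lambda)=\sup_{w\in Q(\mathbf f)}\langle w,\lambda\rangle$. In particular, $c_o(\mathbf f,\cdot)$ is convex, subadditive and lower semicontinuous.*

PROOF. The inequality $\ge$ is immediate. Both sides are monotone and positively homogeneous in $\lambda$, so for the converse we may assume that $\lambda$ is rational and nonzero. Discard the indices with $\lambda_j=0$. Choose a positive integer $m$ such that all $m/\lambda_j$ are integers, and let $\mathfrak a_j=(f_j^{m/\lambda_j})$.

Let $0<c<c_o(\mathbf f,\lambda)$. By (a), the left side of (4) with $s=c/m$ is the unit ideal at $o$. So is one of the summands on the right. By (b), the numbers $w_j=s_jm/\lambda_j$ then define a point of $Q(\mathbf f)$, and $\langle w,\lambda\rangle=c$. □

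A *filtration* of a finite-dimensional space $V$ is a function $F:V\setminus\{0\}\to\mathbb R$ such that each $F^a=\{F\ge a\}\cup\{0\}$ is a subspace. Valuations restrict to filtrations. A basis $(f_j)$ is *adapted* if each $F^a$ is spanned by part of it. In that case $F(\sum c_jf_j)=\min_{c_j\ne0}F(f_j)$. Any two filtrations have a common adapted basis. For an adapted basis put
$$Z(V,F)=\sum_je^{-F(f_j)}=\int_{\mathbb R}e^{-a}\dim(V/F^a)\,da.$$
The integral shows that, for every subspace $V'\subseteq V$ and every family $(g_j)$ of nonzero vectors spanning $V$,
$$Z(V',F)\le Z(V,F)\le\sum_je^{-F(g_j)}.\tag{5}$$

### 4.2 The extremal problem

Fix $t>0$ and a finite family $(X_i)_{i\in I}$ of nonempty finite subsets of $\Lambda$. Put $V_i=\mathbb C[X_i]$ and
$$\Psi(v)=\frac{A(v)}t+\log\sum_{i\in I}Z(V_i,v),\qquad v\in\mathcal V_o.$$
A *system* is a list $\mathbf f$ formed by concatenating one basis of each $V_i$. Write $\ell(\lambda)=\log\sum_je^{-\lambda_j}$. By (5), every system and every $\lambda\ge0$ satisfy
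$$\inf\Psi\le c_o(\mathbf f,\lambda)/t+\ell(\lambda).\tag{6}$$

**Proposition 4.2** *The functional $\Psi$ has a minimizer, and all minimizers induce the same filtration $F_i$ on each $V_i$. Let $v$ be a minimizer, let $\mathbf f$ be a system adapted to the $F_i$, and put $\lambda_j=v(f_j)$ and $w_j=e^{-\lambda_j-\ell(\lambda)}$. Then*
$$tw\in Q(\mathbf f),\qquad A(v)=c_o(\mathbf f,\lambda)=t\langle w,\lambda\rangle.\tag{7}$$

PROOF. Every system has a member that is nonzero at $o$, and every $v\in\mathcal V_o$ gives that member the value $0$. Thus $\Psi\ge A/t$. By (c), the values of a minimizing sequence $(v_m)$ on the sets $V_i\setminus\{0\}$ are uniformly bounded.

Given $v,v'\in\mathcal V_o$, choose a system adapted to both, with value vectors $\lambda,\lambda'$. Lemma 4.1 and (6) give
$$\frac{\ell(\lambda)+\ell(\lambda')}2-\ell\Big(\frac{\lambda+\lambda'}2\Big)\le\frac{\Psi(v)+\Psi(v')}2-\inf\Psi.\tag{8}$$
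By Cauchy–Schwarz, the left side is nonnegative and vanishes only if $\lambda-\lambda'$ is constant. Since $\lambda$ and $\lambda'$ have a common zero entry, it vanishes only if $\lambda=\lambda'$. This proves the uniqueness assertion.

By compactness of bounded sets of value vectors, (8) also shows that $(v_m)$ is uniformly Cauchy on each $V_i\setminus\{0\}$. Its limit is a filtration $F_i$, and $Z(V_i,v_m)\to Z(V_i,F_i)$ by (5). Choose a system $\mathbf f$ adapted to these limits, with value vector $\lambda$. Lower semicontinuity gives $c_o(\mathbf f,\lambda)\le\liminf A(v_m)$. A valuation attaining $c_o(\mathbf f,\lambda)$ therefore minimizes $\Psi$.

Now let $v,\mathbf f,\lambda,w$ be as in the statement. By (6), $A(v)=c_o(\mathbf f,\lambda)$, and $\lambda$ minimizes the right side of (6). Since $\nabla\ell(\lambda)=-w$, convexity yields
$$c_o(\mathbf f,\lambda')\ge c_o(\mathbf f,\lambda)+t\langle w,\lambda'-\lambda\rangle\qquad(\lambda'\ge0).$$
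Taking $\lambda'=0$ and $\lambda'=2\lambda$ gives $c_o(\mathbf f,\lambda)=t\langle w,\lambda\rangle$. Taking $\lambda'_j=v'(f_j)$ for arbitrary $v'\in\mathcal V_o$ then gives $tw\in Q(\mathbf f)$. □

The torus acts on each $V_i$ by $(x\cdot f)(z)=f(xz)$. Let $G$ be the closed subgroup preserving all the $F_i$, and let $B$ be its identity component. Define
$$\Lambda'=\{a\in\Lambda:z^a=1\text{ on }B\},\qquad W=\operatorname{span}_{\mathbb R}\Lambda',\qquad p_i=\frac{Z(V_i,F_i)}{\sum_{i'}Z(V_{i'},F_{i'})}.$$
Then $\Lambda'=\Lambda\cap W$ and $\dim B=\operatorname{codim}W$. Each $F_i^a$ is $B$-invariant. It is therefore *graded*, meaning that it is the direct sum of its parts supported on the cosets of $\Lambda'$.

Suppose that an affine automorphism $\gamma$ of $\Lambda$, together with a permutation of $I$, satisfies $\gamma X_i=X_{\gamma i}$. Its linear part acts on $\mathcal V_o$ and preserves $\Psi$, since monomials have value $0$. By uniqueness, $\gamma$ carries $F_i$ to $F_{\gamma i}$. Consequently,
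$$p_{\gamma i}=p_i,\quad\text{and the linear part of }\gamma\text{ preserves }W.\tag{9}$$

### 4.3 A covering theorem

Choose a splitting $T=T'\times B$, where $T'$ has character lattice $\Lambda'$. Choose torus coordinates $s$ on $B$, so that $\mathbb C[\Lambda]=\mathbb C[\Lambda'][s^{\pm1}]$.

We need Hörmander's theorem in the following form [24, Chapter VIII, §6]. Let $\psi$ be the sum of a plurisubharmonic function and a smooth strictly plurisubharmonic function on $(\mathbb C^*)^n$. Then every smooth, compactly supported, $\bar\partial$-closed $(0,1)$-form in $L^2(e^{-2\psi})$ equals $\bar\partial u$ for some $u\in L^2(e^{-2\psi})$. We take integrals with respect to Haar measure, which differs from Lebesgue measure by a pluriharmonic weight.

**Theorem 4.3**

(i) *The set $t\sum_ip_i\operatorname{conv}X_i+\Lambda'$ contains a translate of $W$.*

(ii) *There is a quasi-monomial valuation $v'$ on $T'$, whose center is the identity, such that $v_0(\sum_yg_ys^y)=\min_yv'(g_y)$ minimizes $\Psi$ and $A(v_0)=A(v')$.*

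PROOF. Since the filtrations are graded, there is an adapted system of the form $f_j=z^{a_j}g_j$ with $g_j\in\mathbb C[\Lambda']$. Let $\lambda,w$ be as in Proposition 4.2, and put $c=t\langle w,\lambda\rangle$.

If $W=0$, the $f_j$ are monomials, $\lambda=0$, and both claims are trivial. Assume $W\ne0$. Then $G\ne T$, so $\lambda\ne0$ and $c>0$. By (a), $c_x(\mathbf g,\lambda)=c_x(\mathbf f,\lambda)$ for $x\in T'$, where the left side is computed on $T'$.

Suppose that $c_x(\mathbf g,\lambda)\le c$. Translating a valuation from $x$ to $o$ gives $v_1\in\mathcal V_o$ with $A(v_1)\le c$ and $v_1(x\cdot f_j)\ge\lambda_j$. The $x\cdot f_j$ form a system, so $v_1$ is a minimizer by (5). By uniqueness, $x$ maps each $F_i^a$ into itself. Thus $x\in G\cap T'$, which is a finite group. We have shown that
$$c_o(\mathbf g,\lambda)=c,\qquad c_x(\mathbf g,\lambda)>c\ \text{ for all but finitely many }x\in T'.\tag{10}$$

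Let $v'$ attain $c_o(\mathbf g,\lambda)$. By (10), its center is finite, hence equal to $\{o\}$. Its extension $v_0$ is monomial on the product of a model of $T'$ with $B$, and has log discrepancy $c$. Since $v_0(f_j)\ge\lambda_j$, it is a minimizer. This proves (ii).

For (i), identify $\Lambda'$ with $\mathbb Z^n$. On $T'=(\mathbb C^*)^n$ put
$$\xi=(\log|z_l|)_{l\le n},\qquad\phi=\max_{\lambda_j>0}\lambda_j^{-1}\log|g_j|,\qquad\omega=\sum_l\log(|z_l|+|z_l|^{-1}).$$
The function $\omega$ is smooth and strictly plurisubharmonic. For $y\in W$ and $0<\epsilon<1$ let
$$\psi=(1-\epsilon)t\sum_jw_j\log|g_j|+\epsilon c\phi+\epsilon\omega+\langle y,\xi\rangle.$$
Near $o$ we have $\psi\le c\phi+O(1)$, because $t\langle w,\lambda\rangle=c$. So $e^{-2\psi}$ is not integrable near $o$.

On the other hand, $e^{-2\psi}$ is locally integrable on a punctured neighborhood of $o$. Indeed, near each point of such a neighborhood, $\prod|g_j|^{-2tw_j}$ lies in $L^\beta$ for all $\beta<1$, by (7) and (b). Also $e^{-2c\phi}$ lies in $L^{\beta'}$ for some $\beta'>1$, by (10) and (a). Hölder's inequality applies with $(1-\epsilon)/\beta+\epsilon/\beta'=1$.

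Let $\chi$ be a smooth cutoff with small support, equal to $1$ near $o$. Solve $\bar\partial u=\bar\partial\chi$ with $u\in L^2(e^{-2\psi})$. Near $o$ the function $u$ is holomorphic, and nonintegrability forces $u(o)=0$. Hence $h=\chi-u$ is a nonzero holomorphic function on $T'$.

Let $D=t\sum_jw_j\operatorname{Newt}(g_j)$, where $\operatorname{Newt}$ denotes the Newton polytope. There is a constant $C$, independent of $\epsilon$, such that $\psi\le\sigma(\xi)+C$, where
$$\sigma(\xi)=\max_{b\in D+y}\langle b,\xi\rangle+C\epsilon\|\xi\|.$$
Both $u$ and $\chi$ belong to $L^2(e^{-2\sigma})$, so $h$ does too. Let $z^a$ occur in the Laurent series of $h$. Parseval's identity on the tori $\xi=\text{const}$ gives
$$\int_{\mathbb R^n}e^{2\langle a,\xi\rangle-2\sigma(\xi)}\,d\xi<\infty.$$
The exponent is continuous and positively homogeneous, so it is nowhere positive. Thus $\operatorname{dist}(a,D+y)\le C\epsilon$.

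Letting $\epsilon\to0$ shows that $D+y$ meets $\Lambda'$. As $y$ was arbitrary, $D+\Lambda'=W$. Finally, $D+t\sum_jw_ja_j\subseteq t\sum_ip_i\operatorname{conv}X_i$. □

## 5 Rounding with exponentially small low frequency error

### 5.1 Covering most directions

**Proposition 5.1** *Let $t>2$ and $0<r\le1$. Put*
$$\gamma=\frac12-\frac1t,\qquad M=2N(N+1)\Big(\frac{35N}{Kr^2}\Big)^K,$$
$$D_0=\{y\in H:\|y\|_\infty\le t/2,\ \|Ly\|_\infty\le tr\}.$$
*Then $D_0+\Lambda_H$ contains a translate of an admissible subspace $W$ with $N-\dim W\le4\gamma^{-2}\log M$.*

PROOF. *1. The family.* Tile $\mathbb C^K$ by real cubes of side $r$. Those that meet $L(\{0,1\}^N)$ lie in the ball of radius $2\sqrt N$, whose volume is at most $(4\pi eN/K)^K$. So there are at most $(35N/(Kr^2))^K$ of them.

Let $\mathcal C$ be the closure of the set of their centers under negation and under $(b_j)\mapsto(\zeta^{-j}b_j)$. This enlarges the set by a factor of at most $2N$. Consider the nonempty sets
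$$X_{h,b}=\Big\{y\in\{0,1\}^N:\sum y_n=h,\ \|Ly-b\|_\infty\le r\Big\},\qquad 0\le h\le N,\ b\in\mathcal C.$$
This indexed family has at most $M$ members and covers $\{0,1\}^N$. It is permuted by the shift, and by the reflection $y\mapsto\mathbf 1-y$, which sends $(h,b)$ to $(N-h,-b)$.

Apply Section 4 to this family, with $\Lambda=\mathbb Z^N$. Each $V_i$ consists of homogeneous polynomials of one degree. Hence $B$ contains the diagonal subgroup, and $W\subseteq H$. By (9), $W$ is admissible and
$$\sum p_{h,b}\,h=N/2,\qquad\sum p_{h,b}\,b=0.$$
Therefore $t\sum p_i\operatorname{conv}X_i\subseteq\frac t2\mathbf 1+D_0$, and Theorem 4.3 gives the covering assertion. It remains to bound $k=\dim B=N-\dim W$.

*2. A competing valuation.* Let $v$ minimize $\Psi$. On $V=\mathbb C[\{0,1\}^N]=\sum V_i$ define the graded filtration $F^a=\sum_iF_i^a$. Then $0\le F\le v$, and $Z(V,F)\le\sum_iZ(V_i,F_i)$ by (5). Choose a basis $(g_j)$ of $V$ adapted to both $F$ and $\operatorname{ord}$. Put $\lambda_j=F(g_j)$ and $m_j=\operatorname{ord}g_j$.

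Let $u>0$. By Lemma 4.1 there is $v_u\in\mathcal V_o$ with
$$A(v_u)\le A(v)+uN,\qquad v_u(g_j)\ge\lambda_j+um_j.$$
By (5), $Z(V_i,v_u)\le\sum_je^{-\lambda_j-um_j}$ for every $i$. The inequality $\Psi(v)\le\Psi(v_u)$ now gives
$$0\le\frac{uN}t+\log M+\log\frac{\sum_je^{-\lambda_j-um_j}}{\sum_je^{-\lambda_j}}.\tag{11}$$

*3. A trace estimate.* Given $y\in\{0,1\}^N$, let $y'$ be obtained by flipping each bit independently with probability $p=(1-e^{-u})/2$. Put $\kappa=\max_y\mathbb P(y'-y\in W)$. We claim that the quotient in (11) is at most $\kappa$.

The noise operator $\mathcal Th(y)=\mathbb Eh(y')$ is self-adjoint on $\ell^2(\{0,1\}^N)$. It acts as $e^{-um}$ on the Walsh functions of degree $m$.

Identify the dual of $V$ with the functions on $\{0,1\}^N$, by pairing with coefficients. One has $\operatorname{ord}f>m$ exactly when $f$ is annihilated by all polynomial functions of degree at most $m$. Thus the dual basis element $g_j^*$ is a polynomial function of degree at most $m_j$.

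Fix $a\in\mathbb R$, and let $E_a=\operatorname{span}\{g_j^*:\lambda_j<a\}$, the annihilator of $F^a$. Orthonormalize these $g_j^*$ in order of increasing $m_j$. The vector obtained from $g_j^*$ still has degree at most $m_j$. So the compression of $\mathcal T$ to $E_a$ has trace at least $\sum_{\lambda_j<a}e^{-um_j}$.

Since $F^a$ is graded, $E_a$ also has an orthonormal basis in which each function is supported on a single coset of $W$. For such a function $h$, Schur's test gives $\langle\mathcal Th,h\rangle\le\kappa$. Hence
$$\sum_{\lambda_j<a}e^{-um_j}\le\kappa\,\#\{j:\lambda_j<a\}.$$
Multiplying by $e^{-a}$ and integrating over $a$ proves the claim.

*4. The return probability.* Let $z$ be Haar distributed on the compact torus $\{z\in B:|z_n|=1\text{ for all }n\}$. Put $\beta=p(1-p)=(1-e^{-2u})/4$. Orthogonality of characters and the identity $|1-p+pz_n|^2=1-2\beta(1-\operatorname{Re}z_n)$ give
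$$\mathbb P(y'-y\in W)=\mathbb E\prod_n\big(1-p+pz_n^{1-2y_n}\big)\le e^{-\beta N}\,\mathbb E\exp\Big(\beta\sum_n\operatorname{Re}z_n\Big).$$

The coordinates generate the character group of this torus, which has rank $k$. So there is a set $J$ of $k$ indices for which the $z_n$, $n\in J$, are independent and uniform on the circle. Every shift of $J$ has the same property. Moreover,
$$\sum_n\operatorname{Re}z_n=\frac1N\sum_{l\in\mathbb Z_N}\frac Nk\sum_{n\in J+l}\operatorname{Re}z_n.$$
By convexity of the exponential and the bound $\frac1{2\pi}\int_0^{2\pi}e^{a\cos\theta}d\theta\le e^{a^2/4}$, we obtain
$$\log\kappa\le-\beta N+\frac{\beta^2N^2}{4k}\le-\frac{uN}2+\frac{u^2N^2}k.$$
The last step uses $u/2-u^2/2\le\beta\le u/2$ and $k\le N$.

Now (11) yields $\log M\ge\gamma uN-u^2N^2/k$. The choice $u=\gamma k/(2N)$ gives $\log M\ge\gamma^2k/4$. □

### 5.2 Covering the remaining directions

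**Proposition 5.2** *Let $U$ be admissible of dimension $k\ge1$, and let $D=-D$ be a shift-invariant convex body in $U$. There is an orthogonal decomposition $U=W\oplus U'$ into admissible subspaces such that $D+\pi_U\Lambda_H$ contains a translate of $W$ and, if $k'=\dim U'\ge1$,*
$$\frac{\operatorname{vol}(\pi_{U'}D)}{\det(\pi_{U'}\Lambda_H)}\le7^ke^{k'}.$$

PROOF. Put $\Lambda=\pi_U\Lambda_H$. For a positive integer $m$, apply Section 4 to the single set $X=mD\cap\Lambda$, with $t=1/m$. By (9) and Theorem 4.3, the resulting $W$ is admissible and $D+\Lambda$ contains a translate of it. Some $W$ occurs for infinitely many $m$. We fix it and consider only those $m$. We may assume $k'\ge1$.

Let $v',v_0$ be as in Theorem 4.3(ii). Let $Y$ be the image of $X$ in $\Lambda/\Lambda'\cong\mathbb Z^{k'}$, and choose $a_y\in X$ above each $y\in Y$. With $V=\mathbb C[X]$ and $E=\mathbb C[(X-X)\cap\Lambda']$, we have
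$$V\subseteq\bigoplus_{y\in Y}z^{a_y}E\subseteq\mathbb C[3mD\cap\Lambda].$$
Take a maximal subset of $3mD\cap\Lambda$ whose nonzero differences lie outside $mD$. The translates of $\frac m2D$ centered at its points are disjoint and lie in $\frac{7m}2D$. Thus $3mD\cap\Lambda$ is covered by at most $7^k$ lattice translates of $X$. By (5),
$$|Y|\,Z(E,v')\le7^kZ(V,v_0).\tag{12}$$

We next bound $Z(V,v_0)$ in terms of $Z(E,v')$. Expand $f\in\mathbb C[\Lambda]$ in a Taylor series $\sum_\beta f_\beta(s-1)^\beta$, with $f_\beta\in\mathbb C[\Lambda']$. For $\theta>0$ put
$$v_\theta(f)=\min_\beta\big(v'(f_\beta)+\theta|\beta|\big).$$
This is the monomial valuation on the product model that gives weight $\theta$ to each $s_l-1$. So $v_\theta\in\mathcal V_o$ and $A(v_\theta)=A(v_0)+k'\theta$.

For $\lambda\in\mathbb R$, let $E_\lambda$ be the quotient of $\{g\in E:v'(g)\ge\lambda\}$ by $\{g\in E:v'(g)>\lambda\}$. To $f=\sum z^{a_y}g_y\in V$ with $v_0(f)\ge\lambda$ associate
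$$\bar f=\sum_y[g_y]s^y\in E_\lambda\otimes\mathbb C[s^{\pm1}].$$
This map is linear, and $\bar f=0$ exactly when $v_0(f)>\lambda$.

Write $z^{a_y}=z^{b_y}s^y$ with $b_y\in\Lambda'$. Since the center of $v'$ is the identity, $v'(z^{b_y}-1)>0$. Hence $f_\beta=\sum_y\binom y\beta z^{b_y}g_y$ differs from $\sum_y\binom y\beta g_y$ by a term of value greater than $\lambda$. If $\bar f$ vanishes to order $n$ at $s=1$, it follows that $v'(f_\beta)>\lambda$ for $|\beta|<n$, while $v'(f_\beta)\ge\lambda$ for all $\beta$. Thus $v_\theta(f)\ge\lambda+\theta n$ for small $\theta$.

For each $\lambda$, perform Gaussian elimination on the Taylor coefficients of the $\bar f$, ordered by increasing $|\beta|$, and lift the resulting basis to $V$. Together these lifts form a basis $(f_j)$ adapted to $v_0$, with values $\lambda_j$ and leading exponents $\beta_j$. It has two properties:

- at most $\dim E_\lambda$ indices share a given pair $(\lambda_j,\beta_j)=(\lambda,\beta)$;
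- $v_\theta(f_j)\ge\lambda_j+\theta|\beta_j|$ for all $j$, if $\theta$ is small.

Testing (7) against $v_\theta$ gives $\sum_jw_j|\beta_j|\le k'm$. By Jensen's inequality,
$$e^{-k'}\le\sum_jw_je^{-|\beta_j|/m}\le\frac{Z(E,v')}{Z(V,v_0)}\sum_{\beta\in\mathbb Z_{\ge0}^{k'}}e^{-|\beta|/m}\le\frac{Z(E,v')}{Z(V,v_0)}(m+1)^{k'}.$$
With (12), this gives $|Y|\le7^ke^{k'}(m+1)^{k'}$.

Finally, fix $\rho>0$ with $(\rho D\cap W)+\Lambda'=W$. For $m>\rho$, every point of $\pi_{U'}\Lambda=\pi_{U'}\Lambda_H$ in $(m-\rho)\pi_{U'}D$ is the image of a point of $X$. So $|Y|$ is at least the number of these points. Divide by $m^{k'}$ and let $m\to\infty$. □

### 5.3 The rounding theorem

**Theorem 5.3** *There is an absolute constant $0<c_0\le1$ with the following property. Let $0<\eta\le1/4$, $\varepsilon=c_0\eta^6$ and $\tau=N/K$, and suppose that $\varepsilon\tau\ge11\log\tau$. For every $y\in\mathbb R^N$ with $\sum y_n\in\mathbb Z$ there is $a\in\mathbb Z^N$ such that*
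$$\sum a_n=\sum y_n,\qquad\|y-a\|_\infty\le1+\eta,\qquad\|L(y-a)\|_\infty\le3e^{-\varepsilon\tau}.$$

PROOF. Choose $c_0\le\varepsilon_1$ so small that $1300(300c_0)^{1/4}\le1/2$. Apply Proposition 5.1 with $t=2+\eta$ and $r=e^{-\varepsilon\tau}$. Then $\gamma\ge\eta/5$. Since $\tau>2$ and $2N(N+1)\le4K^2\tau^2\le(2\tau)^{2K}$,
$$\log M\le K\log(140\tau^3)+2\varepsilon N\le11K\log\tau+2\varepsilon N\le3\varepsilon N.$$
Thus $D_0+\Lambda_H$ contains a translate of $H\cap U_1^\perp$, where $U_1$ is admissible of dimension
$$k_1\le300c_0\eta^4N\le N/2.$$

Suppose that $U_i$ has been constructed, with dimension $1\le k_i\le k_1$. Put $\sigma_i=200(k_i/N)^{1/4}$. Proposition 5.2, applied to $\sigma_i\pi_{U_i}P_r$, gives $U_i=W_i\oplus U_{i+1}$. If $k_{i+1}\ge k_i/2$, then Lemma 3.3 and Proposition 5.2 would give
$$(200/\sqrt2)^{k_{i+1}}\le7^{k_i}e^{k_{i+1}}\le(49e)^{k_{i+1}},$$
which is false. Hence $k_{i+1}<k_i/2$. The process ends at the zero subspace, and
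$$\sum_i\sigma_i\le\frac{200}{1-2^{-1/4}}\Big(\frac{k_1}N\Big)^{1/4}\le\frac\eta2.$$

By construction, $\sigma_iP_r+\Lambda_H+(H\cap U_i^\perp)$ contains a translate of $H\cap U_{i+1}^\perp$. Induction and convexity of $P_r$ therefore give
$$D_0+\tfrac\eta2P_r+\Lambda_H=H.$$
Every $b\in D_0+\frac\eta2P_r$ satisfies $\|b\|_\infty\le1+\eta$ and $\|Lb\|_\infty\le3r$. Apply this covering to $y$ minus an integer vector with the same sum. □

## 6 Approximation error

### 6.1 Error estimates

Put $c=c_0/(11\cdot4^6)$ and
$$\rho(N,d,\alpha)=6\sqrt d\,\exp\big(-c(1-\alpha)^6N/d\big).$$

**Theorem 6.1** *Let $N>d\ge2$ and $0<\alpha<1$. Suppose that the coefficient vector $\mathbf x=(x_n)$ of $x\in\mathbb R^d$ with respect to $H_N^d$ satisfies $\|\mathbf x\|_\infty\le\alpha$. Then there is $q\in\{-1,1\}^N$ such that $\sum q_n$ is a point of $N+2\mathbb Z$ nearest to $\sum x_n$, and*
$$\sqrt{2d/N}\,\|L(\mathbf x-q)\|_2\le\rho(N,d,\alpha).$$

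PROOF. Let $\eta=(1-\alpha)/4$, $\varepsilon=c_0\eta^6$ and $\tau=N/K\ge2N/d$. Put $y=(\mathbf 1+\mathbf x)/2\in[2\eta,1-2\eta]^N$, and let $h$ be an integer nearest to $\sum y_n$. We construct $a\in\{0,1\}^N$ with $\sum a_n=h$ and take $q=2a-\mathbf 1$. Then $\sum q_n$ is as required, and $\mathbf x-q=2(y-a)$.

Suppose first that $\varepsilon\tau\ge11\log\tau$. Then $N\ge\tau\ge1/\eta$. Choose $\beta$ so that $y+\beta\mathbf 1$ has sum $h$, and note that $|\beta|\le1/(2N)\le\eta/2$. Apply Theorem 5.3 to $y+\beta\mathbf 1$. The resulting integers satisfy $|a_n-y_n|\le1+3\eta/2$. Hence $-1<a_n<2$, so $a\in\{0,1\}^N$. Since $L\mathbf 1=0$ and $2K<N$,
$$\sqrt{2d/N}\,\|L(\mathbf x-q)\|_2\le6\sqrt{2dK/N}\,e^{-\varepsilon\tau}\le6\sqrt d\,e^{-\varepsilon\tau}.$$

Suppose next that $\varepsilon\tau<11\log\tau$. Here the classical vertex rounding argument, as in [25], suffices. A vertex $y'$ of the polytope
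$$\Big\{y'\in[0,1]^N:\sum y'_n=\sum y_n,\ Ly'=Ly\Big\}$$
has at most $2K+1$ nonintegral coordinates. Round these to $0$ or $1$ so that the total becomes $h$. Then $\|L(y-a)\|_2\le\|y'-a\|_2\le\sqrt{3K}$, and
$$\sqrt{2d/N}\,\|L(\mathbf x-q)\|_2\le5\sqrt d\,\tau^{-1/2}\le5\sqrt d\,e^{-\varepsilon\tau/22}.$$

In both cases the result follows from $\varepsilon\tau/22\ge c(1-\alpha)^6N/d$. □

Combining Theorem 6.1 with (3) gives the next two statements. They are the counterparts of Corollaries 6.4 and 6.5 of [1].

**Corollary 6.2 (Even dimensions)** *Let $d\ge2$ be even, $N>d$ and $0<\alpha<1$. If $\max_n|x_n|\le\alpha$, and in particular if $\|x\|\le\alpha$, then there is $q\in\{-1,1\}^N$ with*
$$\|x-\widetilde x\|\le6\sqrt d\,\exp\big(-c(1-\alpha)^6N/d\big).$$

**Corollary 6.3 (Odd dimensions)** *Let $d\ge3$ be odd, $N>d$, $0<\alpha<1$ and $\max_n|x_n|\le\alpha$. Put*
$$\Delta(x)=\frac{\sqrt d}N\operatorname{dist}\Big(\sum x_n,\ N+2\mathbb Z\Big).$$
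*Then*
$$\Delta(x)^2\le\min_{q\in\{-1,1\}^N}\|x-\widetilde x\|^2\le\Delta(x)^2+\rho(N,d,\alpha)^2.$$

The term $\Delta(x)$ is the least possible error in the first coordinate. It is at most $\sqrt d/N$.

The case $d=2$ bears on Myerson's question about small sums of roots of unity [26].

**Corollary 6.4** *There is an absolute $c'>0$ such that, for every sufficiently large $N$, some sum of distinct $N$th roots of unity is nonzero and has modulus at most $e^{-c'N}$.*

PROOF. Let $\rho=\rho(N,2,1/2)$, with $N$ so large that $\rho\le1/4$. Apply Corollary 6.2 to a vector of length $2\rho$. Identifying $\mathbb R^2$ with $\mathbb C$, we have $\widetilde x=\frac4N\sum_{q_n=1}\zeta^n$ and $\rho\le|\widetilde x|\le3\rho$. □

### 6.2 Optimality

The following volume argument gives the lower bound in (2). It applies to every decoder.

**Proposition 6.5** *Let $N>d\ge2$ and $\alpha>0$. For any set of at most $2^N$ points of $\mathbb R^d$, there is $x$ with $\max_n|x_n|\le\alpha$ whose distance from the set is at least $\frac\alpha9\sqrt d\,2^{-N/d}$.*

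PROOF. The coefficients of $x$ in any harmonic frame for $\mathbb R^d$ are equally spaced samples of one trigonometric polynomial $f_x$ of degree at most $d/2$. Let $D$ be the set of $x$ whose coefficients in $H_{4d}^d$ are at most $\alpha/2$ in absolute value. That frame is tight with bound $4$, so Vaaler's theorem gives $\operatorname{vol}D\ge(\alpha/2)^d$.

For $x\in D$, Bernstein's inequality gives $\|f_x\|_\infty\le\alpha/2+(\pi/8)\|f_x\|_\infty$. Hence $\|f_x\|_\infty\le\alpha$.

If $2^N$ balls of radius $b$ cover $D$, then $2^Nb^d(2\pi e/d)^{d/2}\ge(\alpha/2)^d$. The claim follows because $2\sqrt{2\pi e}<9$. □

For the smaller input class $\|x\|\le\alpha$, comparison of volumes gives the lower bound $\alpha2^{-N/d}$. Thus, for fixed even $d$ and fixed $0<\alpha<1$, the optimal error on that class is also $e^{-\Theta(N)}$.

## 7 Multibit alphabets

Section 7 of [1] seeks an error proportional to the step size on an input range that does not shrink with the step. Its hybrid scheme gives this, with decay $N^{-2}$, under a zero sum condition on the PCM coefficients. The rounding theorem needs no such condition. Let
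$$\mathcal A_J^\delta=\{(j+\tfrac12)\delta:j\in\mathbb Z,\ -J\le j<J\}$$
be the midrise alphabet with $2J$ levels and step $\delta>0$.

**Theorem 7.1** *Let $d\ge2$ be even, $N>d$, $J\ge1$ and $0<\alpha<1$. If the coefficients of $x$ in $H_N^d$ satisfy $\max_n|x_n|\le(J-1+\alpha/2)\delta$, then there are $q_n\in\mathcal A_J^\delta$ with*
$$\Big\|x-\frac dN\sum_nq_ne_n\Big\|\le3\delta\sqrt d\,\exp\big(-c(1-\alpha)^6N/d\big).$$

PROOF. Repeat the proof of Theorem 6.1 with
$$y_n=x_n/\delta+J-\tfrac12\in[2\eta,\ 2J-1-2\eta].$$
In the second case, use the box $\prod_n[\lfloor y_n\rfloor,\lfloor y_n\rfloor+1]$ in place of $[0,1]^N$. Both cases give integers $0\le a_n\le2J-1$. Put $q_n=(a_n-J+\frac12)\delta$. Then $\mathbf x-q=\delta(y-a)$, so the previous estimates are multiplied by $\delta/2$. Identity (3) completes the proof. □

## References

[1] J. J. Benedetto, A. M. Powell, Ö. Yılmaz, Second order Sigma-Delta (ΣΔ) quantization of finite frame expansions, Appl. Comput. Harmon. Anal. 20 (2006) 126–148.

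[2] J. J. Benedetto, A. M. Powell, Ö. Yılmaz, Sigma-Delta (ΣΔ) quantization and finite frames, IEEE Trans. Inform. Theory 52 (2006) 1990–2005.

[3] C. S. Güntürk, One-bit Sigma-Delta quantization with exponential accuracy, Comm. Pure Appl. Math. 56 (2003) 1608–1630.

[4] O. Graf, F. Krahmer, S. Krause-Solberg, One-bit Sigma-Delta modulation on the circle, arXiv:1911.07647.

[5] M. Lammers, A. M. Powell, Ö. Yılmaz, Alternative dual frames for digital-to-analog conversion in Sigma-Delta quantization, Adv. Comput. Math. 32 (2010) 73–102.

[6] B. G. Bodmann, V. I. Paulsen, S. A. Abdulbaki, Smooth frame-path termination for higher order Sigma-Delta quantization, J. Fourier Anal. Appl. 13 (2007) 285–307.

[7] J. Blum, M. Lammers, A. M. Powell, Ö. Yılmaz, Sobolev duals in frame theory and Sigma-Delta quantization, J. Fourier Anal. Appl. 16 (2010) 365–381.

[8] F. Krahmer, R. Saab, R. Ward, Root-exponential accuracy for coarse quantization of finite frame expansions, IEEE Trans. Inform. Theory 58 (2012) 1069–1079.

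[9] E. Chou, C. S. Güntürk, Distributed noise-shaping quantization: II. Classical frames, in: Excursions in Harmonic Analysis, Vol. 5, Birkhäuser, 2017.

[10] S. Wang, Research report on noise-shaped one-bit coefficients in discrete polynomial Fourier extension, arXiv:2607.24868.

[11] J. Han, C. Li, Algebraic uniqueness of Kähler-Ricci flow limits and optimal degenerations of Fano varieties, arXiv:2009.01010.

[12] H. Blum, Y. Liu, C. Xu, Z. Zhuang, The existence of the Kähler-Ricci soliton degeneration, arXiv:2103.15278.

[13] C. Xu, Z. Zhuang, Uniqueness of the minimizer of the normalized volume function, arXiv:2005.08303.

[14] Z. Zhuang, Equivariant K-stability and optimal destabilization, Invent. Math. 226 (2021) 195–223.

[15] OpenAI, Fujita's freeness conjecture, preprint, 2026, github.com/openai/math.

[16] The flatness and subspace flatness conjectures, arXiv:2612.28987.

[17] O. Regev, N. Stephens-Davidowitz, A reverse Minkowski theorem, Ann. of Math. 199 (2024) 1–49.

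[18] B. Letwin, V. Reis, T. Rothvoss, Strongly log-concave measures and lattices, arXiv:2610.29238.

[19] T. M. Apostol, Resultants of cyclotomic polynomials, Proc. Amer. Math. Soc. 24 (1970) 457–462.

[20] J. D. Vaaler, A geometric inequality with applications to linear forms, Pacific J. Math. 83 (1979) 543–553.

[21] M. Jonsson, M. Mustață, Valuations and asymptotic invariants for sequences of ideals, Ann. Inst. Fourier 62 (2012) 2145–2209.

[22] R. Lazarsfeld, Positivity in Algebraic Geometry II, Springer, 2004.

[23] S.-Y. Jow, E. Miller, Multiplier ideals of sums via cellular resolutions, Math. Res. Lett. 15 (2008) 359–373.

[24] J.-P. Demailly, Complex Analytic and Differential Geometry, Institut Fourier, 2012.

[25] J. Beck, T. Fiala, "Integer-making" theorems, Discrete Appl. Math. 3 (1981) 1–8.

[26] G. Myerson, How small can a sum of roots of unity be?, Amer. Math. Monthly 93 (1986) 457–459.
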